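# A Short Proof of the Regret Bound for Online Randomized Block-Coordinate Descent

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized block-coordinate descent method for online convex optimization reads one loss function per iteration and takes a proximal gradient step in a random set of coordinates. Its expected regret is known to be $O(\sqrt T)$, even for overlapping blocks and nonuniform probabilities.

In this paper, we give a short, self-contained proof of this bound with the original constants. The proof follows one potential function, and its main computation is the expansion of a square. It needs a weaker assumption on the gradients than the original proof. We also make explicit a sign condition that the original proof uses tacitly, and give an $O(\sqrt T)$ bound without it.

## Contents

1. Introduction
2. Preliminaries
3. Randomized Block-Coordinate Descent Method
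4. Comparison with the Existing Proofs
5. Conclusion

## 1 Introduction

Online methods keep an iteration cheap by reading little data, and coordinate methods do so by changing few variables. The two ideas can be combined for the problem

$$\min\quad \sum_{t=1}^T F^t(x),\qquad F^t(x)=f^t(x)+\sum_{i=1}^n r_i(x_i). \tag{1}$$

Here $f^t:\mathbb R^n\to\mathbb R$ is convex and differentiable, and $r_i:\mathbb R\to\mathbb R\cup\{+\infty\}$ is proper, lower semicontinuous (lsc) and convex. This covers both continuous regularizers and box constraints.

Zinkevich [11] proved an $O(\sqrt T)$ regret bound for the projected gradient method, and Nesterov [8] analyzed random coordinate updates for batch problems. The source paper [1] joins these two lines of work. Its main result, [1, Theorem 3], bounds the expected regret for problem (1), and it allows overlapping blocks, arbitrary probabilities and a separate stepsize for each coordinate. Related $O(\sqrt T)$ bounds are due to Hua, Kadomoto and Yamashita [6], Wang and Banerjee [10], and Lin, Shames and Nešić [7]. Dang and Lan [5] study the corresponding stochastic optimization problem.

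The proofs in [1] and [10], which allow a regularizer, start from a three-point inequality centered at the current iterate $x^t$. This introduces linear and quadratic terms in the displacement $x^{t+1}-x^t$, and further work is needed to remove them.

In this paper, we prove the theorem of [1] without introducing the displacement. We treat the regularizer plus the squared distance to the solution as one quantity. Its value after a proximal step is bounded directly in terms of the plain gradient step, so Zinkevich's expansion of a square applies. The ingredients are classical, and we credit them in Sections 2.2 and 4. Our contribution is the shorter argument.

Section 2 defines the regret and proves the one inequality we need. Section 3 states the method and proves the bound. Section 4 compares the proof with earlier ones, and Section 5 concludes.

We write $\nabla_i f$ for the $i$th partial derivative of $f$, and $\|x\|_A^2=\langle x,Ax\rangle$ for a positive definite matrix $A$.

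## 2 Preliminaries

### 2.1 Online Convex Optimization Problem

As in [1], the functions $f^1,\dots,f^T$ do not depend on the random choices of the algorithm, and $x^*$ is a fixed minimizer of (1). The regret of the points $x^1,\dots,x^T$ is

$$R(T)=\sum_{t=1}^T\{F^t(x^t)-F^t(x^*)\}.$$

### 2.2 Proximal Step

For a proper lsc convex function $r$ on $\mathbb R$ and $\eta>0$, let

$$\operatorname{prox}_{\eta r}(y)=\operatorname*{argmin}_{w}\Big\{r(w)+\frac{(w-y)^2}{2\eta}\Big\}.$$

Projection onto a convex set does not increase the distance to a point of that set. The next lemma is the analogue for a proximal step. It is a known weak form of the three-point property [4] (see [3, Proposition 2.1]), and we prove it from the definition.

**Lemma 1.** *If $v=\operatorname{prox}_{\eta r}(y)$ and $r(z)<\infty$, then*

$$r(v)+\frac{(v-z)^2}{2\eta}\le r(z)+\frac{(y-z)^2}{2\eta}.$$

*Proof.* Let $w=v+\theta(z-v)$ with $0<\theta\le1$. Convexity of $r$ and minimality of $v$ give

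$$\theta\{r(v)-r(z)\}\le r(v)-r(w)\le\frac{(w-y)^2-(v-y)^2}{2\eta}.$$

Dividing by $\theta$ and letting $\theta\to0$, we obtain

$$2\eta\{r(v)-r(z)\}\le 2(y-v)(v-z)\le (y-z)^2-(v-z)^2,$$

where the last two expressions differ by $(y-v)^2$. □

## 3 Randomized Block-Coordinate Descent Method

In this section, we recall the method and the theorem of [1], and then give the proof.

### 3.1 Algorithm

**Algorithm 1** ([1, Algorithm 2])

*Input:* blocks $J_1,\dots,J_m\subseteq\{1,\dots,n\}$, which may overlap; probabilities $q_1,\dots,q_m$; positive stepsizes $\beta_i$ and $\gamma_t$; and a point $x^1$ with all $r_i(x_i^1)$ finite.

*For $t=1,2,\dots$:*

1. Draw $I_t=J_k$ with probability $q_k$, independently of the past.
2. Set
$$x_i^{t+1}=\begin{cases}\operatorname{prox}_{\gamma_t\beta_i r_i}\big(x_i^t-\gamma_t\beta_i\nabla_i f^t(x^t)\big)&(i\in I_t),\\ x_i^t&(i\notin I_t).\end{cases}$$

Step 2 is the update (11) of [1], since the two minimized functions differ by a constant. Only finitely many trajectories are possible up to any given time, so every expectation below is a finite sum.

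Let $p_i=\sum_{k:\,i\in J_k}q_k$ be the probability that $i\in I_t$. Put $D=\operatorname{diag}(p_1,\dots,p_n)$ and $B=\operatorname{diag}(\beta_1,\dots,\beta_n)$. The hypotheses of [1, Theorem 3] are the following.

**Assumption 1.** *Every $p_i$ is positive, and there are constants $c,G,X>0$ such that, for $t=1,\dots,T$,*

$$\gamma_t=\frac{c}{\sqrt t},\qquad \|x^t-x^*\|_{D^{-1}B^{-1}}\le X,\qquad \|\nabla f^t(x)\|_{D^{-1}B}\le G\quad(x\in\mathbb R^n).$$

Its conclusion is

$$E[R(T)]\le\sum_{i=1}^n\frac{r_i(x_i^1)}{p_i}+\frac{\sqrt T}{2c}X^2+\frac{c(2\sqrt T-1)}{2}G^2. \tag{2}$$

The proof in [1] discards the term $-E[\sum_i r_i(x_i^{T+1})/p_i]$, so it tacitly takes the regularizers to be nonnegative, as they are in all its examples. Some such condition is necessary. Indeed, take $f^1=0$, $r_1\equiv-2$, $x^1=x^*=0$ and $n=T=p_1=\beta_1=c=G=X=1$. Then (2) reads $0\le-1$.

We therefore prove an inequality valid for regularizers of any sign, which gives (2) whenever the argument of [1] does.

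### 3.2 Regret Analysis

For $t\ge0$, define the potential

$$\Phi_t(x)=\sum_{i=1}^n\frac{\varphi_{t,i}(x_i)}{p_i},\qquad \varphi_{t,i}(w)=r_i(w)+\frac{\sqrt t}{2c\beta_i}(w-x_i^*)^2.$$

**Theorem 1.** *Under Assumption 1, Algorithm 1 satisfies*

$$E[R(T)]+E[\Phi_T(x^{T+1})]\le\sum_{i=1}^n\frac{r_i(x_i^1)}{p_i}+\frac{\sqrt T}{2c}X^2+\frac{c(2\sqrt T-1)}{2}G^2. \tag{3}$$

*Hence (2) holds whenever $E[\Phi_T(x^{T+1})]\ge0$, and in particular whenever all $r_i\ge0$.*

*Proof.* Fix $t$, and let $E_t$ denote expectation given $I_1,\dots,I_{t-1}$. Write $g=\nabla f^t(x^t)$ and $\eta_i=c\beta_i/\sqrt t$. Coordinate $i$ moves to $v_i=\operatorname{prox}_{\eta_ir_i}(x_i^t-\eta_ig_i)$ with probability $p_i$ and otherwise stays fixed. This probability cancels the weight $1/p_i$, so

$$\begin{aligned}
E_t[\Phi_t(x^{t+1})]-\Phi_t(x^t)
&=\sum_{i=1}^n\{\varphi_{t,i}(v_i)-\varphi_{t,i}(x_i^t)\}\\
&\le\sum_{i=1}^n\Big\{r_i(x_i^*)-r_i(x_i^t)+\frac{(x_i^t-x_i^*-\eta_ig_i)^2-(x_i^t-x_i^*)^2}{2\eta_i}\Big\}\\
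&=\sum_{i=1}^n\{r_i(x_i^*)-r_i(x_i^t)\}+\langle g,x^*-x^t\rangle+\frac{c}{2\sqrt t}\|g\|_B^2\\
&\le F^t(x^*)-F^t(x^t)+\frac{c}{2\sqrt t}G^2.
\end{aligned}\tag{4}$$

The first inequality is Lemma 1 with $z=x_i^*$. The second uses convexity of $f^t$ and $\|g\|_B\le\|g\|_{D^{-1}B}\le G$. By the definition of the potential, we also have

$$\Phi_t(x^t)-\Phi_{t-1}(x^t)=\frac{\sqrt t-\sqrt{t-1}}{2c}\|x^t-x^*\|^2_{D^{-1}B^{-1}}\le\frac{\sqrt t-\sqrt{t-1}}{2c}X^2. \tag{5}$$

Add (4) and (5), take expectations, and sum over $t=1,\dots,T$:

$$E[\Phi_T(x^{T+1})]-\Phi_0(x^1)\le-E[R(T)]+\frac{\sqrt T}{2c}X^2+\frac{cG^2}{2}\sum_{t=1}^T\frac1{\sqrt t}.$$

Since $\Phi_0(x^1)=\sum_i r_i(x_i^1)/p_i$ and $\sum_{t=1}^Tt^{-1/2}\le1+\int_1^Ts^{-1/2}\,ds=2\sqrt T-1$, this gives (3). □

This completes the proof of the main theorem of [1]. The two terms discarded at the end of the original proof add up to exactly $-E[\Phi_T(x^{T+1})]$, so no case covered there is lost.

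The proof used the gradient assumption only through $\|\nabla f^t(x^t)\|_B\le G$, so Theorem 1 holds under this weaker condition. For example, if all $p_i=1/m$, the $G^2$ term of (2) can be divided by $m$. For $p_i=\beta_i=1$ and box constraints, (2) is Zinkevich's bound.

The next corollary is not needed for (2). It shows that the order $O(\sqrt T)$ claimed in [1] holds with no sign condition.

**Corollary 1.** *Under Assumption 1, for regularizers of any sign,*

$$E[R(T)]\le\sum_{i=1}^n\frac{r_i(x_i^1)-r_i(x_i^*)}{p_i}+\Big(\frac{X^2}{2c}+cG^2\Big)\sqrt T.$$

*Proof.* Let $h=\frac1T\sum_{t=1}^T\nabla f^t(x^*)$, so that $\|h\|_{D^{-1}B}\le G$. The first-order optimality condition for (1) in coordinate $i$ says that $r_i(w)\ge r_i(x_i^*)-h_i(w-x_i^*)$ for all $w$. Adding $(w-x_i^*)^2/(2\gamma_T\beta_i)$ and minimizing the right side over $w$ gives $\varphi_{T,i}\ge r_i(x_i^*)-\gamma_T\beta_ih_i^2/2$. Since $\gamma_T\le c$, we get

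$$\Phi_T\ge\sum_{i=1}^n\frac{r_i(x_i^*)}{p_i}-\frac c2G^2.$$

Substituting this into (3) proves the claim. □

Although $x^*$ depends on $T$, it lies in the compact set $\{x:\|x-x^1\|_{D^{-1}B^{-1}}\le X\}$, on which each $r_i(x_i)$ is bounded below. Thus the bound is $O(\sqrt T)$ for fixed $c$, $G$ and $X$.

## 4 Comparison with the Existing Proofs

The table compares our proof with that of [1], which passes through its Lemmas 1 and 2 and its Proposition 1.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Proximal step | Three-point property, quoted | A weaker inequality, proved in Lemma 1 |
| Random block | Four expectation identities, each inverted and substituted | The first line of (4) |
| Displacement $x^{t+1}-x^t$ | Two terms, carried through the expectation and removed by completing a square in a matrix norm | Does not occur |
| Sum over $t$ | Telescoping for the regularizer and summation by parts for the distance | Telescoping of (4) and (5) |

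The main saving comes from applying the proximal inequality to $r_i$ alone, at the point $x_i^t-\eta_ig_i$. Its left side is then exactly $\varphi_{t,i}(v_i)$, and its right side does not contain $v_i$. The new iterate therefore disappears after the first line of (4).

Wang and Banerjee [10, Lemma 1 and Theorem 1] allow a regularizer, but assume disjoint blocks, uniform sampling and blockwise Lipschitz gradients. Their one-step estimate combines an optimality condition, a three-point identity, a smoothness inequality and Young's inequality, and it also carries the displacement.

Two earlier arguments are about as short as ours, but do not give the theorem of [1]. Lin, Shames and Nešić [7, Theorem 4.4] expand a square as Zinkevich does, with no regularizer and with uniformly sampled disjoint blocks. Dang and Lan [5, Theorem 2.1] bound the error of a weighted average of iterates for a single objective. That theorem has disjoint blocks and no regularizer in the proximal step other than a constraint, and its proof quotes the one-step inequality.

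The argument of Dang and Lan is the closest to ours in spirit. It uses distances weighted by $1/p_i$ as a potential, and its gradient term is likewise free of the factors $1/p_i$. Both parts of our potential occur, as separate terms, in [1]. Computing expectations through the full update $(v_1,\dots,v_n)$ is standard for batch problems; see, for example, [9]. Bansal and Gupta [2] give a general account of potential-function proofs for gradient methods.

Our knowledge of [6] is limited to its abstract, so its proof is not part of this comparison.

## 5 Conclusion

We proved the regret bound of [1] from one elementary proximal inequality and one potential function. The proof keeps the overlapping blocks, the arbitrary probabilities, the coordinatewise stepsizes and the constants of the original theorem. It also weakens the gradient assumption and shows where the sign of the regularizer matters.
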